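# Latent Semantic Indexing with Mixed Topics and Dependent Words: A Tight Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papadimitriou, Raghavan, Tamaki and Vempala showed that latent semantic indexing (LSI) separates topics when each document is long, has one topic and no style, and consists of independent words. We prove that, with a standard weighting of the terms, LSI places every document correctly even when topics are mixed, styles are present and words are locally dependent. Our bound makes no assumption on term frequencies. Consider separable topics with $s$ primary terms each, and $m$ documents of length $\ell$, about $r$ per topic, made of sentences of $b$ arbitrarily dependent words. After a diagonal correction, the relative error of LSI is

$$O\left(\sqrt{\frac{b\log m}{\ell}}\left(1+\frac{bs}{r\ell}\right)\right).$$

We show that no algorithm improves on this by more than a constant factor. The upper bound extends, with small losses, to documents written by hidden Markov sources.

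## 1 Introduction

Latent semantic indexing [11] represents documents by the leading singular vectors of the term-document matrix. The first proof that this can reveal the subject of a document is due to Papadimitriou, Raghavan, Tamaki and Vempala [18]. They call a set of topics *$\epsilon$-separable* if each topic puts all but $\epsilon$ of its mass on its own set of primary terms. They call a representation *$\delta$-skewed* if it makes documents on the same topic parallel, and documents on different topics orthogonal, up to an error $\delta$ in the cosine. Their Theorem 2 gives skew $0$ for $\epsilon=0$. Their Theorem 3 gives skew $O(\epsilon)$ after a perturbation of norm $\epsilon$, and they apply it to $\epsilon$-separable corpora of sufficiently long documents.

That analysis does not say how long or how numerous the documents must be. It also leaves three extensions open: documents on several topics, styles, and dependent term occurrences. We treat all three in one theorem, and we determine how much text is needed.

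### The results

Section 2 describes two versions of LSI. *Plain* LSI divides each count by the square roots of its row and column sums. *Padded* LSI also gives each document a private dummy term. Some weighting is necessary: on raw counts, the skew of an $\epsilon$-separable corpus can be close to $1$ for every $\epsilon>0$, even with infinitely long documents.

Section 3 enlarges the corpus model of [18] to allow dependence of range $b$. In Section 4 we show that the LSI vector of *every* document is close to a common linear image of its topic weights (Theorem 1). For padded LSI the relative error is essentially $\sqrt{b\log m/\ell}$ divided by one eigenvalue of the model. The constant is absolute, and there is no further dependence on the number of terms or topics.

We then estimate this eigenvalue for separable topics (Theorem 2). Take the setting of [18], with about $r$ documents and at most $s$ primary terms per topic, and assume that no primary set is heavily used by the other topics. The skew is then

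$$O\left(\epsilon+\sqrt{\frac{\log m}{\ell}}+\frac{s}{r\ell}\right)\ \text{ for plain LSI},\qquad O\left(\epsilon+\sqrt{\frac{\log m}{\ell}}\Big(1+\frac{s}{r\ell}\Big)\right)\ \text{ for padded LSI}.$$

Thus documents of logarithmic length suffice. Padded LSI works even when $r\ell\ll s$, so that most primary terms never appear. If one omits the scaling by singular values, the term $\epsilon$ disappears from the second bound. Section 5 proves a lower bound, for all algorithms, that matches in $m,\ell,b,s$ and $r$ simultaneously.

### Earlier work

Azar et al. [4] and Ando and Lee [2] generalized the perturbation analysis of [18]. Later work, such as [3, 5], mostly aims to learn the topics themselves by other algorithms.

The closest guarantee for individual documents that we know is that of Ke and Wang [15], who analyze the SVD of a similarly weighted matrix on $n$ terms. They assume independent words, a fixed number of topics, anchor words, a lower bound on every term frequency, $\ell\ge\log^3m$ and $m\ell\ge n\log^2m$. For well-conditioned topics they estimate each document's weights with error $O(\sqrt{\log m/\ell}\,(1+\sqrt{n/m}))$, and they remark that small $m$ calls for an analysis of the right singular vectors. Theorem 1 supplies one. Under their assumptions it gives error $O(\sqrt{\log m/\ell})$ for the weights up to a linear map, and it continues to apply without those assumptions. Klopp et al. [16] estimate the weights from the unweighted SVD. For topics spread evenly over $s$ terms, their condition requires $\ell$ to be at least of order $s^2$.

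Kumar, Pote and Scarlett [17] study the clustering of $m$ distributions into a constant number of groups, from independent samples. For large $n$, balanced groups and constant distance, their adaptive algorithm uses $O((n^2m\log m)^{1/3})$ samples, and they prove this tight up to the logarithm. Our threshold specializes to that one, so the exponents in this case are theirs. We attain it by one SVD of a given corpus, and for any number of topics. Dasgupta et al. [9] analyze spectral clustering with dependent coordinates when each object has a single type. Blum and Haghtalab [7] proposed treating topics as distributions on sequences of words.

## 2 LSI background

Let $A$ be the $n\times m$ matrix in which $A_{wj}$ counts term $w$ in document $j$, with $m\ge2$. Its row sums are $d_w$ and its column sums are the lengths $\ell_j$. We regard each document as cut into $L_j=\ell_j/q$ consecutive *passages* of $q$ words, and write $X_t(w)$ for the count of $w$ in passage $t$. Throughout, $0/0=0$. Put

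$$\hat A_{wj}=\frac{A_{wj}}{\sqrt{d_w\ell_j}},\qquad J_{tt'}=\sum_w\frac{X_t(w)X_{t'}(w)}{d_w},\qquad h_j=\frac1{\ell_j}\sum_{t\in j}J_{tt}.$$

The matrix $G=\hat A^T\hat A$ has entries $(\ell_i\ell_j)^{-1/2}\sum_{t\in i,\,t'\in j}J_{tt'}$. We have $\sum_{t'}J_{tt'}=q$, so $0\le h_j\le1$. By Cauchy–Schwarz, $0\preceq G\preceq I$.

*Plain LSI* uses the matrix $B=\hat A$. This is the weighting of correspondence analysis and of spectral co-clustering [12]. *Padded LSI* forms $B$ by appending to $\hat A$ the $m$ rows of $\mathrm{diag}(\sqrt{1-h_j})$. Let $\alpha=0$ in the first case and $\alpha=1$ in the second. Then

$$B^TB=\alpha I+H,\qquad H=G-\alpha\,\mathrm{diag}(h).$$

Padding therefore discounts the overlap of each passage with itself. It is a form of the known device of diagonal deletion (see [14]). Plain LSI needs only $A$. So does padded LSI when a passage is a single word or a whole document.

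Let $U_kD_kV_k^T$ be the rank-$k$ truncated SVD of $B$. As in [18], the *LSI vector* $v_j$ is row $j$ of $V_kD_k$. The *whitened* vector $\bar v_j$ is row $j$ of $V_k$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|F\|_{2,\infty}$ for the largest length of a row of $F$. Constants are absolute unless we say otherwise.

## 3 The probabilistic corpus model

A distribution on passages is *$b$-local* if it can be generated from independent random variables, called *seeds*, as follows. Each position is assigned at most two seeds, and its word is a function of them. Each seed is assigned to at most $b$ positions. A position is then independent of all but at most $2b$ positions, so the count $X$ of any term satisfies

$$\mathrm{Var}\,X\le2b\,\mathbf EX.\tag{1}$$

In our model all passages are independent, and those of document $j$ have a $b$-local law $\mathcal P_j$. The laws and lengths are fixed; if they are random, we condition on them. We let $\ell=\min_j\ell_j$ and assume $\ell_j\le2\ell$. The *multiplicity* $g$ is the largest integer such that every law that occurs is the law of at least $g$ passages of the corpus. Define the *noise level*

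$$\eta=\sqrt{\frac{b\log m}{\ell}}+\frac1g .$$

There are three main examples.

1. *Independent words.* Here $q=b=1$ and $g\ge\ell$. This is the model of [18], with arbitrary mixtures of topics and styles.
2. *Sentences.* A topic is an arbitrary distribution on strings of $q=b$ words, and a document draws its sentences from a mixture of topics. Here $g\ge\ell/b$.
3. *Dependence along the whole document.* Each document is one passage, drawn from one of several $b$-local topics. Here $g$ is the smallest number of documents on a topic.

In the first two examples $\eta=O(\sqrt{b\log m/\ell})$.

Let $k$ be the dimension of the linear span of $\mathcal P_1,\dots,\mathcal P_m$. In the model of [18] it is at most the number of topics times the number of styles. Write $\mathcal P_j=\sum_a\theta_{aj}T_a$ in a basis $T_1,\dots,T_k$ of the span, and let $\Phi$ be the $k\times m$ matrix with columns $\sqrt{\ell_j}\,\theta_j$. The projector

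$$\Pi=\Phi^T(\Phi\Phi^T)^{-1}\Phi$$

does not depend on the basis. It is the Gram matrix of the length-scaled topic weights, placed in isotropic position, and it is what we want LSI to recover. Its entries are bounded in absolute value by $\nu=\max_j\Pi_{jj}$, which is of order $k/m$ in a balanced corpus.

Finally we measure how visible the topics are. Let $X,Y$ be the count vectors of fresh independent passages with laws $\mathcal P,\mathcal Q$, and set

$$\kappa(\mathcal P,\mathcal Q)=\mathbf E\sum_w\frac{X(w)Y(w)}{X(w)+Y(w)+d_w}=\sum_w\int_0^\infty\mathbf E\big[X(w)e^{-zX(w)}\big]\,\mathbf E\big[Y(w)e^{-zY(w)}\big]\,\mathbf Ee^{-zd_w}\,dz.\tag{2}$$

This is a positive semidefinite bilinear form. Let

$$M_{ij}=q^{-2}\sqrt{\ell_i\ell_j}\;\kappa(\mathcal P_i,\mathcal P_j),$$

and let the *signal* $\lambda$ be the $k$th largest eigenvalue of $M$. Write $\mu_w=\mathbf Ed_w$. For independent words, Jensen's inequality shows that $\sqrt\lambda$ is at least the $k$th singular value of the matrix with entries $\mathbf EA_{wj}/\sqrt{(\mu_w+2)\ell_j}$. In particular it is positive.

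## 4 An analysis of weighted LSI

The row sums $d_w$ of rare terms are not concentrated, so we cannot replace the weights by their expectations. We compare $H$ directly with $M$. The first lemma shows that $M$ is nearly the mean of $H$.

**Lemma 1** *We have $\lambda\Pi\preceq M\preceq\Pi$, and $0\le M\le\mathbf EG$ entrywise. Let $\omega=\max_j\mathbf Eh_j$. If $g\ge2$, every row of $\mathbf EH-M$ has $\ell_1$ norm at most $6/(g-1)+(1-\alpha)\omega$.*

The second controls the fluctuations. Let $\mathbf E_j$ denote expectation over document $j$ alone. Let $H^j=\mathbf E_jH$, and let $P^j$ project on the top $k$ eigenvectors of $H^j$.

**Lemma 2** *Let $\eta\le1/2$ and $\xi=C(\eta+(1-\alpha)\omega)$, for a large enough constant $C$. With probability at least $1-m^{-10}$, for every $j$:*

*(i) $\|H-M\|\le\xi$ and $\|H^j-M\|\le\xi$;*

*(ii) $\|(H-H^j)P^j\|_F\le\xi\|P^j\|_{2,\infty}$;*

*(iii) $\|e_j^T(H^j-M)F\|\le\xi\max\{\sqrt\nu,\|F\|_{2,\infty}\}$ for all matrices $F$ with $\|F\|\le1$.*

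Both lemmas are proved in the appendix. They give our main theorem.

**Theorem 1** *There is a constant $C_0$ such that the following holds in every corpus model with $\lambda>0$. Let*

$$\delta=\frac{C_0\,\eta}{\lambda}\ \text{ for padded LSI},\qquad\delta=\frac{C_0(\eta+\omega)}{\lambda}\ \text{ for plain LSI}.$$

*If $\delta\le1$, then with probability at least $1-m^{-10}$ we have $\|V_kV_k^T-\Pi\|_{2,\infty}\le\delta\sqrt\nu$ and, for all documents $i,j$,*

$$|\bar v_i\cdot\bar v_j-\Pi_{ij}|\le\delta\nu,\qquad|v_i\cdot v_j-(\alpha\Pi+M)_{ij}|\le\delta\nu .$$

*Proof.* We use the leave-one-out method (see [1]), averaging over a document instead of removing it. Take $C_0=150C$, so that $\delta=150\xi/\lambda$. Since $\lambda\le1$, Lemma 2 applies, and we work on its event. Put $P=V_kV_k^T$, $E=H-M$ and $p=\max\{\sqrt\nu,\|P\|_{2,\infty}\}$.

By (i), the top $k$ eigenvalues of $H$ and of $H^j$ are at least $\lambda-\xi$, and the others are at most $\xi$. We use the following form of the Davis–Kahan theorem [10]. If the $k$th eigenvalue of a symmetric matrix $H'$ exceeds the $(k+1)$st of $H$ by at least $\lambda/2$, then its top-$k$ projector $P'$ satisfies $\|P-P'\|\le(2/\lambda)\|(H-H')P'\|$. With (i) and (ii) this gives

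$$\|P-\Pi\|\le\frac{2\xi}\lambda,\qquad\|P-P^j\|\le\frac{2\xi}\lambda\|P^j\|_{2,\infty}.$$

Since $\|P^j\|_{2,\infty}\le p+\|P-P^j\|$, we get $\|P^j\|_{2,\infty}\le2p$. Hence

$$\begin{aligned}\|e_j^TEP\|&\le\|(H-H^j)P^j\|+\|H-H^j\|\,\|P-P^j\|+\|e_j^T(H^j-M)P\|\\&\le2\xi p+2\xi\cdot\frac{4\xi p}\lambda+\xi p\;\le\;4\xi p .\end{aligned}$$

Now $P=HP(PHP)^+$, where the pseudoinverse has norm at most $2/\lambda$. Also $(I-\Pi)M=0$. Therefore

$$P-\Pi=(I-\Pi)EP(PHP)^+-\Pi(I-P).$$

Rows of $\Pi$ have length at most $\sqrt\nu$, so

$$\|P-\Pi\|_{2,\infty}\le\frac2\lambda\big(4\xi p+\xi\sqrt\nu\big)+\frac{2\xi}\lambda\sqrt\nu\le\frac{12\xi}\lambda\,p .$$

Thus $p\le\sqrt\nu+p/2$. It follows that $p\le2\sqrt\nu$ and $\|P-\Pi\|_{2,\infty}\le24\xi\sqrt\nu/\lambda$.

The whitened vectors have Gram matrix $P$, and $P_{ij}=Pe_i\cdot Pe_j$ differs from $\Pi_{ij}=\Pi e_i\cdot\Pi e_j$ by at most $72\xi\nu/\lambda$. The LSI vectors have Gram matrix $\alpha P+PHP$. The entries of

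$$PHP-M=PEP+(PMP-\Pi M\Pi)$$

are at most $4\xi\nu+72\xi\nu/\lambda$ in absolute value, because $\|M\|\le1$. Adding the two bounds completes the proof. □

### Separable topics

Now let $T_1,\dots,T_k$ be $b$-local topics and let the $\theta_j$ be probability vectors. Write $f_a(w)=\mathbf E_{T_a}X(w)/q$ for the mean term frequencies of topic $a$. The model is *$\epsilon$-separable* if there are disjoint primary sets $S_1,\dots,S_k$ with $f_a(S_a)\ge1-\epsilon$. We suppose $|S_a|\le s$. The *leak* is

$$\gamma=\max_c\sum_{a\ne c}f_a(S_c).$$

It is at most $(k-1)\epsilon$, and it is $0$ if the shared terms lie outside the primary sets.

Put $r=m/k$ and $\zeta=bs/(r\ell)$. The model is *balanced* if $\sum_j\theta_j\theta_j^T\succeq(r/4)I$ and $\sum_j\theta_{aj}\le4r$ for all $a$. It is *pure* if each document has one topic. A pure model is balanced when every topic has between $r/4$ and $4r$ documents.

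For a pure corpus, vectors $v_j$ are *$\delta$-skewed* if $v_i\cdot v_j\ge(1-\delta)\|v_i\|\|v_j\|$ for all pairs on the same topic, and $|v_i\cdot v_j|\le\delta\|v_i\|\|v_j\|$ for all other pairs.

**Lemma 3** *In a balanced $\epsilon$-separable model with $\epsilon\le1/4$ and $\gamma\le1$, we have $\nu\le8/r$ and $\lambda=\Omega(1/(1+\zeta))$. If the model is also pure, then $\omega\le\epsilon+O(\zeta+1/g)$, and $M_{ij}\le16\epsilon/r$ for documents on different topics.*

The proof is in the appendix. It also shows that the condition $\gamma\le1$ can be dropped, here and in the next theorem, at the cost of factors polynomial in $k$.

**Theorem 2** *In a balanced $\epsilon$-separable model with $\epsilon\le1/4$ and $\gamma\le1$, each of the following holds with probability at least $1-m^{-10}$.*

*(a) If $\eta(1+\zeta)$ is below a small constant, padded LSI satisfies $|\bar v_i\cdot\bar v_j-\Pi_{ij}|=O(\eta(1+\zeta)/r)$ for all $i,j$.*

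*(b) If the model is pure, padded LSI is $O(\epsilon+\eta(1+\zeta))$-skewed, and its whitened vectors are $O(\eta(1+\zeta))$-skewed.*

*(c) If the model is pure, plain LSI is $O(\epsilon+\eta+\zeta)$-skewed. It is $0$-skewed if $\epsilon=0$ and $\eta+\zeta$ is below a small constant.*

*Proof.* Part (a) follows from Theorem 1 and Lemma 3.

In (b) and (c) we may assume that the stated bounds are small, since any vectors are $2$-skewed. Theorem 1 then applies, with $\delta=O(\eta(1+\zeta))$ in (b). In (c) it applies with $\delta=O(\epsilon+\eta+\zeta)$, and $\lambda=\Omega(1)$.

Both $\Pi$ and $N=\alpha\Pi+M$ have the form $\Phi^TZ\Phi$ with $Z\succeq0$. They are therefore Gram matrices in which documents on the same topic have cosine $1$. Across topics, $\Pi_{ij}=0$ and $0\le N_{ij}\le16\epsilon/r$. On the diagonal, $\Pi_{jj}\ge1/(8r)$ and $N_{jj}\ge(\alpha+\lambda)\Pi_{jj}=\Omega(1/r)$. Errors of $\delta\nu\le8\delta/r$ in the entries change each cosine by $O(\delta)$, which gives the stated skews.

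If $\epsilon=0$, then $G$ is block diagonal and fixes each row of $\Phi$. Its $(k+1)$st eigenvalue is at most $\xi<1$, and $G\preceq I$. So the plain LSI vectors have Gram matrix exactly $\Pi$. □

### Markov sources

A *hidden Markov source* is a finite ergodic Markov chain, with a fixed initial law, that emits at each step a term whose distribution depends on the current state. Its mixing time $t_{\rm mix}$ is the time needed to come within total variation $1/4$ of stationarity from every state. The number of states is unrestricted.

**Corollary 3** *Let each document be $\ell$ steps of one of $k$ hidden Markov sources with mixing times at most $t_{\rm mix}$. Suppose that the corpus is balanced and that the mean frequencies are $\epsilon$-separable, with $\epsilon\le1/5$ and $\gamma\le1/2$. Then the $O(\cdot)$ bounds in Theorem 2(b) and (c) each hold with probability at least $1-2m^{-10}$, with $q=\ell$, $g\ge r/4$ and $b=O(t_{\rm mix}\log(m\ell))$.*

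*Proof.* Let $b_0=t_{\rm mix}\lceil\log_2(m^{11}\ell)\rceil$. After $b_0$ steps from any state, the chain is within $m^{-11}/\ell$ of stationarity. So the states at times $1,1+b_0,1+2b_0,\dots$ are jointly within $m^{-11}$ of independent states.

Replace them by these independent states. Fill in each block of $b_0$ words from its conditional law given its first state and the first state of the next block, if there is one. Fill it arbitrarily if that pair is impossible. Let seed $i$ consist of the $i$th state and the randomness used to fill block $i$. The new topics are $2b_0$-local.

The law of the corpus has changed by at most $m^{-10}$ in total variation. The parameter $\epsilon$ has grown by at most $m^{-11}\le1/g$, and $\gamma$ by at most $m^{-10}$. Now apply Theorem 2. □

### Why weights are needed

Take two topics, each with mass $1-\epsilon$ spread evenly over its own $s$ terms and mass $\epsilon$ spread evenly over the same $s_0$ shared terms. Taking $s\ge s_0$ large makes every term probability smaller than any given constant, as [18] requires. As $\ell\to\infty$, the matrix $A/\ell$ tends to a matrix of rank two whose columns are the topics. So in rank-two LSI of the raw counts, the cosine between documents on different topics tends to

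$$\frac{\epsilon^2/s_0}{\epsilon^2/s_0+(1-\epsilon)^2/s}.$$

This approaches $1$ as $s$ grows. No bound $O(\epsilon)$ that is uniform over topics can hold for raw counts.

## 5 A lower bound for all algorithms

Consider sentence models with $q=b$ and all lengths equal to $\ell$, and put

$$\Gamma=\sqrt{\frac{b\log m}\ell}\left(1+\frac{bs}{r\ell}\right).$$

For small $\Gamma$, Theorem 2 recovers the entries of $\Pi$ to within $O(\Gamma/r)$. For large $\Gamma$, the zero matrix is within $8/r$. Neither bound can be improved.

**Theorem 4** *For every $\epsilon\in(0,1/4]$ there are $c,m_0>0$ with the following property. Let $k$ be even, let $r\ge3$ and $s\ge1$ be integers, let $m=kr\ge m_0$, and let $b$ divide $\ell$. For every algorithm that outputs a matrix $\hat\Pi$, there is a balanced $\epsilon$-separable sentence model with these parameters and $\gamma\le1$ in which, with probability at least $1/2$,*

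$$\max_{i,j}|\hat\Pi_{ij}-\Pi_{ij}|\ge\frac{\min\{1,c\Gamma\}}{80\,r}.$$

*If $c\Gamma\ge1$, then every algorithm that assigns nonzero vectors to documents fails to be $1/3$-skewed, with probability at least $1/2$, in some pure model of this kind.*

The construction hides rare informative terms among shared terms that occur about once. This idea comes from closeness testing [6], and the use of independent Poisson terms with random intensities follows [13].

*Proof.* Using sentences that repeat one word $b$ times, we reduce to $b=1$ and length $L=\ell/b$. Let $\delta=\min\{1,c\Gamma\}$.

*The hypotheses.* Start from a base assignment of $r$ documents to each topic. Group the topics into couples, and match the documents of the two topics in each couple. This gives $m/2$ pairs of documents. Under hypothesis $i$, each document of pair $i$ moves a share between $\delta/10$ and $1$ of its weight to the other topic of its couple. All other documents stay pure. These models are balanced.

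Let $i\ne i'$. Take a document $j$ in pair $i$, and a document $l$ with the same base topic that is in neither pair. Under $i'$ we have $\Pi_{ll}=\Pi_{jl}$. Under $i$, let $\Sigma$ be the $2\times2$ block of $\sum\theta\theta^T$ for this couple, with the topic of $l$ first. Then

$$\Pi_{ll}-\Pi_{jl}\ge\frac\delta{10}\cdot\frac{\Sigma_{22}+\Sigma_{12}}{\det\Sigma}\ge\frac\delta{10\,\Sigma_{11}}\ge\frac\delta{20r}.$$

So an estimate with error below $\delta/(80r)$ identifies the hypothesis. When $\delta=1$ the shares below will equal $1$. The models are then pure, and $1/3$-skewed nonzero vectors also identify the hypothesis.

In each of two cases we construct an experiment in which the data under every hypothesis have Kullback–Leibler divergence at most $(\log m)/10$ from the data under the base assignment. By Fano's inequality, a uniformly chosen hypothesis can then be identified with probability at most $((\log m)/10+\log2)/\log(m/2)$, which is below $1/4$ for large $m$. Let $C_1$ be large in terms of $\epsilon$, and then let $c$ be small.

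*Case 1: $L\le(\epsilon/40)\log m$ or $s\le4C_1rL$.* In either event $\delta^2L\le(\epsilon/40)\log m$. Give each topic one primary term, with mass $1-\epsilon$, and put its remaining mass on its partner's term. Use shares equal to $\delta$. Each of the $2L$ affected words contributes divergence at most $2\delta^2/\epsilon$, so the total is at most $(\log m)/10$. This proves the theorem in Case 1.

*Case 2: neither condition holds.* Put

$$\Lambda=C_1L,\qquad x=\frac{4\Lambda r}s\le1,\qquad\pi=\frac{\epsilon x}8 .$$

Give each couple its own $s$ terms. Independently, each term is *shared* with probability $\pi$, and is otherwise *private* to one of the two topics, chosen uniformly. A shared term has intensity $1/(2r)$ in both topics. A private term has intensity $x/r$ in its own topic and $0$ in the other. A document takes the intensities of its base topic, except that the documents of pair $i$ mix their own and their partner's intensities in proportions $1-\delta$ and $\delta$. We observe independent Poisson counts with these intensities.

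Since $\Lambda\ge C_1(\epsilon/40)\log m$, Chernoff bounds show that the following all hold with probability at least $0.9$:

- each topic has at least $s/8$ private terms;
- each couple has at most $\epsilon\Lambda r$ shared terms;
- each document has at least $L$ words.

On this event a topic has private intensity at least $\Lambda/2$, shared intensity at most $\epsilon\Lambda/2$, and total intensity at most $5\Lambda$. After normalization the topics are $\epsilon$-separable with $\gamma=0$, and the shares lie in $[\delta/10,1]$. Order each document at random and keep its first $L$ words. Given the topics, this is exactly a corpus from a model of hypothesis $i$. An algorithm contradicting the theorem would thus identify $i$ from the Poisson counts with probability at least $0.45$.

It remains to bound the divergence. Only the $s$ terms of one couple are affected. Their count vectors in $\mathbb N^{2r}$ are independent, each with law $\pi F_0+(1-\pi)F_\sigma$. Here $F_0$ is the product Poisson law with all means $1/(2r)$, and $F_\sigma$ is the average of the two product Poisson laws with mean vectors $x(\mathbf 1\pm\sigma)/(2r)$. In the base assignment $\sigma$ is a balanced sign vector. Under hypothesis $i$ it becomes $\sigma'$, in which two opposite entries are multiplied by $1-2\delta$.

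For scalar Poisson laws with means $u,v,a$ we have $\sum_y\mathrm{Poi}_u(y)\mathrm{Poi}_v(y)/\mathrm{Poi}_a(y)=e^{uv/a-u-v+a}$. Write $\hat\sigma=\sigma/\sqrt{2r}$. For any $\sigma,\sigma'$ with zero sum it follows that

$$\sum_y\frac{F_\sigma(y)F_{\sigma'}(y)}{F_0(y)}=e^{(1-x)^2}\cosh(x^2\,\hat\sigma\cdot\hat\sigma').$$

Our $\hat\sigma,\hat\sigma'$ have length at most $1$ and squared distance $4\delta^2/r$. So $\|\hat\sigma^{\otimes t}-\hat\sigma'^{\otimes t}\|^2\le4t^2\delta^2/r$, and

$$\sum_y\frac{(F_\sigma(y)-F_{\sigma'}(y))^2}{F_0(y)}=e^{(1-x)^2}\sum_{t=2,4,\dots}\frac{x^{2t}}{t!}\,\|\hat\sigma^{\otimes t}-\hat\sigma'^{\otimes t}\|^2=O\Big(\frac{x^4\delta^2}r\Big).$$

The base law of a term is at least $\pi F_0$, and divergence is at most $\chi^2$. The total divergence is therefore

$$O\Big(\frac{s\,x^4\delta^2}{\pi r}\Big)=O\Big(\frac{\Lambda x^2\delta^2}\epsilon\Big)=O\Big(\frac{C_1^3c^2\log m}\epsilon\Big),$$

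where we used $\delta\le2c\sqrt{\log m/L}\cdot s/(rL)$. For small $c$ this is at most $(\log m)/10$. □

## 6 Conclusion and further work

The success of LSI does not depend on pure documents, the absence of style, or independent words. For balanced separable sentence models with fixed $\epsilon$ and bounded leak, one SVD of a weighted and padded matrix is within a constant factor of the best possible algorithm.

Several questions remain. The constant in Theorem 4 depends on $\epsilon$, and we have not determined the optimal rate as $\epsilon\to0$. For Markov sources we do not know whether the term $1/g$ and the logarithm in $b$ are necessary. We have also assumed comparable document lengths, and our bounds are stated on the scale $\nu$ of the largest entry of $\Pi$. A bound adapted to each document would be more informative in very uneven corpora.

## 7 Appendix: Proofs of Lemmas

Inside sums over terms we often omit the argument $w$.

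*Proof of Lemma 1.* Write $\kappa_{tt'}$ for $\kappa$ evaluated at the laws of passages $t$ and $t'$. Then $M_{ij}=(\ell_i\ell_j)^{-1/2}\sum_{t\in i,\,t'\in j}\kappa_{tt'}$. For $t\ne t'$, exchanging the fresh passages $X,Y$ in (2) with $X_t,X_{t'}$ gives

$$\kappa_{tt'}=\mathbf E\sum_w\frac{X_tX_{t'}}{d+X+Y}\le\mathbf EJ_{tt'} .$$

For $t=t'$, use $XY\le(X^2+Y^2)/2$ and one exchange to get $\kappa_{tt}\le\mathbf EJ_{tt}$. Thus $0\le M\le\mathbf EG$ entrywise, and $\|M\|\le\|\mathbf EG\|\le1$. Also $M=q^{-2}\Phi^T\mathcal K\Phi$, where $\mathcal K=(\kappa(T_a,T_c))_{a,c}\succeq0$. Hence $\lambda\Pi\preceq M\preceq\Pi$.

Group the passages into classes according to their laws, and let $Y_c$ be a fresh passage of class $c$. We have

$$\frac1d-\frac1{d+X+Y}\le\frac1d\left(\frac X{d+X}+\frac Y{d+Y}\right),\qquad\sum_{t'}\frac{X_{t'}}d\le1 .$$

Summing the first of the two resulting terms over all $t'$, and the second over each class in turn, we get

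$$\sum_{t'\ne t}(\mathbf EJ_{tt'}-\kappa_{tt'})\le2\sum_c\mathbf E\sum_w\frac{X_tY_c}{d+Y_c}.$$

Exchanging $Y_c$ with any passage $t'\ne t$ of class $c$ bounds the $c$th expectation by $\mathbf EJ_{tt'}$. There are at least $g-1$ such passages, and $\sum_{t'}J_{tt'}=q$. So the right side is at most $2q/(g-1)$. Similarly, $\kappa_{tt}=\kappa_{tt'}\le\mathbf EJ_{tt'}$ for all other $t'$ in the class of $t$, so $\kappa_{tt}\le q/(g-1)$.

For padded LSI, $H$ is obtained from $G$ by omitting the terms with $t=t'$. Row $i$ of $\mathbf EH-M$ therefore has $\ell_1$ norm at most $3qL_i/(\ell(g-1))\le6/(g-1)$. For plain LSI we add $\mathbf Eh_i\le\omega$. ∎

For Lemma 2 we use two auxiliary facts. The first is a Bernstein-type variant of the matrix Efron–Stein inequalities of Paulin, Mackey and Tropp [19], with variables deleted instead of resampled. The interpolation in its proof parallels their coupling. The scalar case is a standard consequence of the entropy method [8].

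**Lemma 4** *Let $W$ be a bounded symmetric $N\times N$ matrix function of finitely many independent variables, indexed by $\tau$. Let $W_\tau$ be a symmetric matrix function of the variables other than $\tau$, and put $\Delta_\tau=W-W_\tau$. Suppose that always $\|\Delta_\tau\|\le R$ and $\sum_\tau\Delta_\tau^2\preceq vI$. Then for $u>0$,*

$$\Pr\big(\|W-\mathbf EW\|>4\sqrt{vu}+Ru\big)\le2Ne^{-u}.$$

*Proof.* Assume $\mathbf EW=0$ and fix $0<\beta\le1/R$. Put $Y=e^{\beta W/2}$, $Y_\tau=e^{\beta W_\tau/2}$, $Z_\tau=Y-Y_\tau$ and $\psi(\beta)=\mathbf E\,\mathrm{tr}\,Y^2$. Write $|F|=(\mathbf E\|F\|_F^2)^{1/2}$.

Express $Z_\tau$ using an eigenbasis of $W$ on the left and one of $W_\tau$ on the right. Applying $|e^x-e^y|\le|x-y|(e^x+e^y)/2$ to each entry gives

$$\|Z_\tau\|_F\le\frac\beta4\big(\|Y\Delta_\tau\|_F+\|\Delta_\tau Y_\tau\|_F\big)\le\frac\beta4\big(2\|\Delta_\tau Y\|_F+R\|Z_\tau\|_F\big).$$

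So $\|Z_\tau\|_F\le\beta\|\Delta_\tau Y\|_F$, and $\sum_\tau|Z_\tau|^2\le\beta^2v\psi$.

Let $\mathbf E_\tau$ average over variable $\tau$. For $0<p\le1$ let $\mathcal T_p=\prod_\tau(pI+(1-p)\mathbf E_\tau)$, and let $\mathcal T_p^\tau$ be the same product without factor $\tau$. Put $Q_\tau=\mathcal T_p^\tau\Delta_\tau$ and $\bar Q_\tau=(I-\mathbf E_\tau)Q_\tau$. The operator $I-\mathbf E_\tau$ annihilates $\mathcal T_p^\tau W_\tau$, so

$$W=\int_0^1\frac d{dp}\mathcal T_pW\,dp=\int_0^1\sum_\tau\bar Q_\tau\,dp .$$

We have $\|Q_\tau\|\le R$. By operator convexity of the square, $Q_\tau^2\preceq\mathcal T_p^\tau(\Delta_\tau^2)\preceq p^{-1}\mathcal T_p(\Delta_\tau^2)$. Hence $\sum_\tau|Q_\tau Y|^2\le v\psi/p$.

Since $Y_\tau$ does not involve variable $\tau$, we have $\mathbf E\,\mathrm{tr}(\bar Q_\tau Y_\tau^2)=0$ and

$$|\bar Q_\tau Y_\tau|\le|Q_\tau Y_\tau|\le|Q_\tau Y|+R|Z_\tau| .$$

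Expanding $Y^2-Y_\tau^2=Y_\tau Z_\tau+Z_\tau Y_\tau+Z_\tau^2$ now gives

$$\mathbf E\,\mathrm{tr}(\bar Q_\tau Y^2)\le2|\bar Q_\tau Y_\tau||Z_\tau|+2R|Z_\tau|^2\le2|Q_\tau Y||Z_\tau|+4R|Z_\tau|^2 .$$

Sum over $\tau$ using Cauchy–Schwarz, and integrate:

$$\psi'(\beta)=\mathbf E\,\mathrm{tr}(WY^2)\le\beta v\psi\int_0^1\big(2p^{-1/2}+4\big)\,dp=8\beta v\psi .$$

Thus $\psi(\beta)\le Ne^{4\beta^2v}$. Apply Markov's inequality with $\beta=\min\{\sqrt{u/(4v)},1/R\}$, and repeat for $-W$. ∎

The second fact bounds the influence of a seed. For a seed $\tau$ of document $j$, let $x_\tau$ be the count vector of the positions assigned to it. Let $H_\tau$ be computed like $H$ after deleting those positions, keeping the original normalizing lengths $\ell_i$. It does not depend on seed $\tau$. Let $A_w\in\mathbb R^m$ be row $w$ of $A$, and define

$$\Delta_\tau=H-H_\tau,\qquad z_\tau=\frac3\ell\sum_wx_\tau(w)\left(e_j+\frac{A_w}{d_w}\right).$$

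**Lemma 5** *Row $i$ of $\Delta_\tau$ has $\ell_1$ norm at most $z_\tau(i)$. For all $\tau,i,j$,*

$$\|z_\tau\|_1\le\frac{6b}\ell,\qquad\sum_\tau z_\tau(i)\le24,\qquad\sum_{\tau\in j}\|z_\tau\|_1\le24 .$$

*Consequently $\|\Delta_\tau\|\le6b/\ell$ and $\sum_\tau\Delta_\tau^2\preceq(144b/\ell)I$.*

*Proof.* Fix $w$, and write $x=x_\tau(w)$, $a=A_w$, $a_-=a-xe_j$ and $d_-=d-x$. Before normalization by lengths, the contribution of $w$ to $G$ changes by

$$\frac{aa^T}d-\frac{a_-a_-^T}{d_-}=\frac xd\big(a_-e_j^T+e_ja_-^T\big)+\frac{x^2}de_je_j^T-\frac x{d\,d_-}a_-a_-^T .$$

The vector of absolute row sums is at most $xe_j+2xa/d$.

The contribution of $w$ to $\ell_ih_i$ is $\sum_{t\in i}X_t^2/d$. Changing its numerator moves it by at most $2x$, and only when $i=j$. Changing its denominator then moves it by at most $xa_i/d$. Adding these bounds, summing over $w$ and using $\ell_i\ge\ell$ proves the first claim.

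The three displayed bounds hold because $\|x_\tau\|_1\le b$, each position has at most two seeds, and $\ell_i\le2\ell$. Finally, by Cauchy–Schwarz and symmetry, any vector $y$ satisfies

$$\|\Delta_\tau y\|^2\le\sum_iz_\tau(i)\sum_l|(\Delta_\tau)_{il}|\,y_l^2\le\frac{6b}\ell\sum_lz_\tau(l)\,y_l^2 .$$

This gives the last two claims. ∎

*Proof of Lemma 2.* We apply Lemma 4 at most $3m+1$ times, with $N\le m$ and $u=20\log m$. The total failure probability is below $m^{-10}$. With $R=O(b/\ell)$ and $v=O(b/\ell)$, the resulting deviation is $O(\eta)$. We also use the Efron–Stein inequality [8] for Euclidean vectors: $\mathbf E\|y-\mathbf Ey\|^2\le\sum_\tau\mathbf E\|y-y_\tau\|^2$ whenever $y_\tau$ does not depend on seed $\tau$.

(i) Lemmas 4 and 5 give $\|H-\mathbf EH\|=O(\eta)$. They give the same bound for $H^j$, whose differences $\mathbf E_j\Delta_\tau$ satisfy $(\mathbf E_j\Delta_\tau)^2\preceq\mathbf E_j\Delta_\tau^2$. The norm of the symmetric matrix $\mathbf EH-M$ is at most its largest absolute row sum, which Lemma 1 bounds.

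(ii) Condition on all documents but $j$. This fixes $H^j$ and $P^j$. Let $p_j=\|P^j\|_{2,\infty}$. For seeds $\tau\in j$, Lemma 5 gives $\|\Delta_\tau P^j\|_F\le\|z_\tau\|_1\,p_j$. These numbers are at most $6bp_j/\ell$, and their squares sum to at most $144bp_j^2/\ell$. By Efron–Stein, $\|(H-H^j)P^j\|_F$ has mean at most $12p_j\sqrt{b/\ell}$. By the scalar case of Lemma 4, it exceeds its mean by $O(\eta p_j)$.

(iii) Let $y=(H^j-\mathbf EH)e_j$, which has mean zero, and let

$$Z=\max\{y\cdot f:\ \|f\|_\infty\le1,\ \|f\|\le\nu^{-1/2}\}.$$

If $\|F\|\le1$, then $\|y^TF\|\le Z\max\{\sqrt\nu,\|F\|_{2,\infty}\}$. The remaining part, $\|e_j^T(\mathbf EH-M)F\|$, is at most $\|F\|_{2,\infty}$ times the row sum in Lemma 1. So it suffices to show $Z=O(\eta)$.

For a seed $\tau\notin j$, replacing $H^j$ by $\mathbf E_jH_\tau$ changes $y$ in $\ell_1$ norm, and hence changes $Z$, by at most

$$\rho_\tau=\mathbf E_jz_\tau(j)=\frac3\ell\sum_wx_\tau(w)\,\phi_w,\qquad\text{where }\phi_w=\mathbf E_j\frac{A_{wj}}{d_w}.$$

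By Lemma 5, $\rho_\tau\le6b/\ell$ and $\sum_\tau\rho_\tau^2\le144b/\ell$. Lemma 4 gives $Z\le\mathbf EZ+O(\eta)$.

To bound the mean, put $d'=d_w-A_{wj}$, and let $a,a'$ be independent copies of $A_{wj}$. Since $(a+d')(a'+d')\ge d'(a+a'+d')$, we have

$$d'\phi_w^2\le\mathbf E_{a,a'}\frac{aa'}{a+a'+d'} .$$

Expand $aa'$ into $L_j^2$ products of passage counts. In each, drop the other passages of $a'$ from the denominator. This gives

$$\mathbf E\sum_wd'\phi_w^2\le L_j^2\;\mathbf E\sum_w\frac{Y_1Y_2}{Y_1+Y_2+d''},$$

where $Y_1,Y_2$ are fresh passages with law $\mathcal P_j$, and $d''$ counts $w$ in the corpus with one passage of document $j$ removed. Adding a third such passage $Y_3$ to the denominator would turn the last expectation into $\kappa(\mathcal P_j,\mathcal P_j)$.

This addition costs at most a factor $5$. Indeed, $y_1y_2/(y_1+y_2+d'')$ increases in $y_1$ and in $y_2$. So for $y_1\ge y_2\ge y_3\ge0$,

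$$\sum_{i<l}\frac{y_iy_l}{y_i+y_l+d''}\le\frac{3y_1y_2}{y_1+y_2+d''}\le\frac92\sum_{i<l}\frac{y_iy_l}{y_1+y_2+y_3+d''},$$

and we take expectations using symmetry. Therefore $\mathbf E\sum_wd'\phi_w^2\le5\ell_jM_{jj}\le10\ell\nu$.

By Efron–Stein, Cauchy–Schwarz and $\sum_{\tau\notin j}x_\tau(w)\le2d'$,

$$\mathbf E\|y\|^2\le\mathbf E\sum_{\tau\notin j}\rho_\tau^2\le\frac{18b}{\ell^2}\,\mathbf E\sum_wd'\phi_w^2\le\frac{180\,b\nu}\ell .$$

Hence $\mathbf EZ\le\nu^{-1/2}\,\mathbf E\|y\|=O(\sqrt{b/\ell})$. ∎

*Proof of Lemma 3.* Balance gives $\Phi\Phi^T\succeq(r\ell/4)I$, so $\nu\le8/r$. It also shows that $N_a=\sum_j\ell_j\theta_{aj}$ lies in $[r\ell/4,\,8r\ell]$. Since $\mu_w=\sum_aN_af_a(w)$, $q\le\ell$ and $r\ge1$, we have

$$qf_a(w)\le4\mu_w,\qquad\sum_{w\in S_c}\mu_w\le8(1+\gamma)r\ell .$$

*The signal.* Let $y_w=1/(10(b+2\mu_w))$. For $0\le z\le y_w$ we have $\mathbf Ee^{-zd_w}\ge1/2$. By (1), the count $X$ of $w$ under $T_a$ satisfies

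$$\mathbf EX\ge\mathbf E[Xe^{-zX}]\ge\mathbf EX\,\big(1-z(2b+\mathbf EX)\big)\ge\tfrac45\,\mathbf EX .$$

Let $q\tilde f_a(w)$ be the average of $\mathbf E[Xe^{-zX}]$ over this interval, and put $Q_{ac}=\tilde f_a(S_c)$. Restrict the integral in (2) to $[0,y_w]$. Apply Cauchy–Schwarz first in $z$, and then over each primary set. For $x\in\mathbb R^k$ we obtain

$$\frac{x^T\mathcal Kx}{q^2}\ge\frac12\sum_wy_w\Big(\sum_ax_a\tilde f_a(w)\Big)^2\ge\frac{\|Q^Tx\|^2}{20\,(bs+16(1+\gamma)r\ell)} .$$

The diagonal entries of $Q$ are at least $3/5$. Its off-diagonal part is nonnegative, with row sums at most $1/4$ and column sums at most $\gamma\le1$, so that part has norm at most $1/2$. Thus $\|Q^Tx\|\ge\|x\|/10$. Since $M=q^{-2}\Phi^T\mathcal K\Phi$, we get $\lambda=\Omega(r\ell/(bs+r\ell))$.

Without the condition on the leak we still have $\gamma\le k$. Diagonal dominance of the rows gives $\|Q^{-1}\|\le3\sqrt k$. So the same bound on $\lambda$ holds with a loss of $O(k^2)$.

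*Different topics.* Now let the model be pure, and take topics $a\ne c$. Let $d^a_w$ count $w$ in the documents of topic $a$. The sum of $J_{tt'}$ over passages $t$ of topic $a$ and $t'$ of topic $c$ is

$$\sum_w\frac{d^a_wd^c_w}{d_w}\le\sum_{w\notin S_a}d^a_w+\sum_{w\in S_a}d^c_w .$$

Its mean is at most $\epsilon(N_a+N_c)$. There are $N_aN_c/q^2$ summands, each with mean at least $\kappa(T_a,T_c)$. So $M_{ij}\le2\ell\epsilon(1/N_a+1/N_c)\le16\epsilon/r$.

*The diagonal.* We may assume $g\ge2$, since $\omega\le1$. Let $t$ be a passage of a document $j$ on topic $a$, so that $\mathbf Eh_j=\mathbf EJ_{tt}/q$. Terms outside $S_a$ contribute at most $\epsilon q$ to $\mathbf EJ_{tt}$.

For $w\in S_a$, let $X=X_t(w)$, and let $X'$ count $w$ in the other $g_a-1$ passages of the topic, where $g_a=N_a/q\ge g$. Then $X'$ is independent of $X$. It has mean $\mu'=(g_a-1)\mathbf EX$ and, by (1), variance at most $2b\mu'$. Chebyshev's inequality gives

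$$\mathbf E\frac{X^2}{d_w}\le\mathbf EX\cdot\Pr(X'<\mu'/2)+\frac{2\,\mathbf EX^2}{\mu'}\le\frac{12b+2\,\mathbf EX}{g_a-1}.$$

Summing over $S_a$, we conclude that $\mathbf Eh_j\le\epsilon+(24bs+4q)/N_a\le\epsilon+96\zeta+4/g$. ∎
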